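# THE COMPLEXITY OF MONOTONIC STOCHASTIC SEARCH BEYOND LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many iterations Monotonic Stochastic Search (MSS), the improve-or-stay method with one Gaussian direction per iteration, needs to reach $\|\nabla f\|\le\varepsilon$. The function $f:\mathbb R^d\to\mathbb R$ has a $\nu$-Hölder gradient with constant $H$ and initial gap $\Delta$. Fix $\nu\in(0,1]$, put $N=\Delta H^{1/\nu}\varepsilon^{-(1+\nu)/\nu}$, and suppose that $d\ge4+4/\nu$ and $N\ge\max\{4\cdot10^{1/\nu},\log d\}$. We give one convex function on which every step-size rule needs $\Omega(dN)$ iterations, even if it knows $f$, provided it fixes each step size before seeing the direction. For $\nu=1$, this shows that the known rate $\sqrt{d/T}$ of MSS is optimal. On the same function, every non-increasing rule needs $d^{(1+\nu)/(2\nu)}N$ iterations up to a logarithmic factor, and a constant step attains this order. We then construct a deterministic periodic schedule, depending only on $(d,\nu,H,\varepsilon)$, that attains $\mathcal O(dN)$ on the whole class. For $\nu<1$, occasional increases of the step size therefore save a power of the dimension. We determine, up to a logarithmic factor, the trade-off between the permitted increase and the complexity. Finally, for convex functions that are only $L$-Lipschitz and $\varepsilon\le L/80$, every rule can be forced to spend a number of iterations exponential in $\min\{L^2/\varepsilon^2,d\}$, from every starting point in a ball.

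## 1 INTRODUCTION

We consider the search for an approximately stationary point of $f:\mathbb R^d\to\mathbb R$ when derivatives are unavailable. The cost is the number of function evaluations, and our main concern is its dependence on $d$.

One family of methods estimates derivatives from differences of function values (Nesterov & Spokoiny, 2017; Shibaev et al., 2022). Another, direct search, only tests whether a trial point improves on the current one (Bergou et al., 2020). The MSS algorithm of Anonymous (n.d.), which we call *the MSS paper*, belongs to the second family. Its update is that of the (1+1) evolution strategy. The MSS paper proves an $\mathcal O(d/\varepsilon^2)$ bound for Lipschitz gradients, using constant or decreasing steps. For continuously differentiable functions with a bounded sublevel set, and with directions drawn from the sphere, it proves $\liminf_t\|\nabla f(\theta^t)\|=0$ without a rate.

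This leaves open whether the linear dependence on $d$ can be improved, and whether it survives when the gradient is not Lipschitz. We answer both questions on the class
$$\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\nu\quad\text{for all }x,x',\qquad f(\theta^1)-\inf f\le\Delta. \tag{1}$$
Gradient descent needs $\mathcal O(N)$ steps on this class (Yashtini, 2016), where
$$N:=\Delta H^{1/\nu}\varepsilon^{-(1+\nu)/\nu}.$$
Replacing each gradient by finite differences gives $\mathcal O(dN)$ evaluations.

**Our Contribution & Related Work.** The first three results below are stated for $d\ge4+4/\nu$ and $N\ge\max\{4\cdot10^{1/\nu},\log d\}$.

- **A lower bound for every step-size rule.** MSS needs $\Omega(dN)$ iterations, however the step size is chosen before the direction is drawn (Theorem 1). The hard instance is a ridge function. Ridges are classical test problems for evolution strategies (Oyman et al., 1998), and Jägersküpper (2008) proved lower bounds linear in $d$ for reducing the distance to an optimum by isotropic sampling. Our bound multiplies the factor $d$ by the full stationarity complexity $N$. It has no logarithmic loss and does not require $d$ to grow with $1/\varepsilon$.

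- **A superlinear lower bound for non-increasing steps.** If the steps never increase, the bound rises to $d^{(1+\nu)/(2\nu)}N$, up to a logarithmic factor (Theorem 1). At $\nu=1/3$ this is already quadratic in $d$. Lower bounds valid for all algorithms are known for first-order oracles (Carmon et al., 2020), including in fixed dimension (Ou et al., 2027) and with Hölder gradients (Zhou et al., 2026). Joint bounds in dimension and accuracy are known for zeroth-order oracles (Xia & Yuan, 2026; Peng et al., 2026). Our bounds are specific to MSS. They have to be in order to show this effect, since a bound for all algorithms with exact function values cannot exceed $\mathcal O(dN)$.

- **A schedule that attains the lower bounds.** A periodic schedule that inserts rare, very short steps achieves $\mathcal O(dN)$ (Theorem 2). A truncated version gives the optimal trade-off, up to a logarithmic factor, when the steps may increase only by a prescribed factor. The expected-descent inequality of the MSS paper does not give this result, because there are points from which the long steps almost never succeed. We show that the iterates cannot spend most of their time at such points. The dyadic pattern resembles the restart sequence of Luby et al. (1993) and the silver schedule of Altschuler & Parrilo (2023), in which the rare entries are the large ones.

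- **An exponential lower bound in the non-smooth setting.** For $L$-Lipschitz convex functions and $\varepsilon\le L/80$, every rule can need a number of iterations exponential in $\min\{L^2/\varepsilon^2,d\}$ to reach a Goldstein stationary point (Theorem 3). The difficulty of sharp ridges for success-based step adaptation is known (Glasmachers, 2020). Our bound covers all rules and all starting points in a ball.

## 2 COMPLEXITY ANALYSIS FOR THE CLASS OF FUNCTIONS WITH HÖLDER GRADIENTS

Throughout, $\|\cdot\|$ is the Euclidean norm and $Z\sim\mathcal N(0,I_d)$. The positive constants $c,C$ depend only on $\nu$ and may change from line to line.

### 2.1 Lower bounds for MSS algorithm

We first recall the method.

> **Algorithm 1** Monotonic Stochastic Search (MSS)
> 1: **Input:** initial point $\theta^1\in\mathbb R^d$, step-size rule
> 2: **for** $t=1,2,\dots$ **do**
> 3: &emsp; Choose $\alpha_t>0$, then draw $s_t\sim\mathcal N(0,I_d)$ independently of the past
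> 4: &emsp; Let $\theta^{t+1}$ be whichever of $\theta^t$ and $\theta^t+\alpha_ts_t$ has the smaller value of $f$
> 5: **end for**

Ties may be broken either way. A *step-size rule* may be randomized and may depend on $f$ and on the whole past. It has *growth factor* $\Gamma\in[1,\infty]$ if $\alpha_t\le\Gamma\alpha_{t'}$ whenever $t'\le t$. Thus $\Gamma=1$ means non-increasing steps, and $\Gamma=\infty$ imposes no restriction. We study the hitting time
$$\tau_\varepsilon:=\inf\{t:\|\nabla f(\theta^t)\|\le\varepsilon\}.$$

**The ridge and its potential.** Write $x=(x_1,y)\in\mathbb R\times\mathbb R^{d-1}$. For $M>0$ and $\nu\in[0,1]$, define
$$h(\rho)=\frac{M\rho^{1+\nu}}{1+\nu},\qquad \varphi(x)=-x_1+h(\|y\|),\qquad V(x)=x_1+h(\|y\|).$$
Longer steps become possible away from the axis $y=0$, so the potential $V$ counts height on the wall as well as progress along the axis. Let $x^+$ be the result of one MSS step on $\varphi$ from $x$ with step size $\alpha$. The first lemma says that, on a steep wall, short steps lose at least as much height as they gain in progress.

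**Lemma 1.** *Let $d\ge2$, $R=\|y\|>0$ and $G=h'(R)$. If $G\ge20$ and $\alpha\le RG/(100d)$, then $\mathbb E[V(x^+)]\le V(x)$.*

The remaining steps are either very short or rarely accepted. This gives a bound that is uniform in the position and the step size.

**Lemma 2.** *Let $M=1$, $\nu\in(0,1]$ and $d\ge4+4/\nu$. For all $x$ and all $\alpha>0$,*
$$\mathbb E[V(x^+)]\le V(x)+C/d.$$

On the axis there is a second obstruction. A step is unlikely to be accepted unless $\alpha$ is roughly $d^{-(1+\nu)/(2\nu)}$ or smaller, and a non-increasing rule must then keep its steps this small forever.

**Theorem 1.** *Let $\nu\in(0,1]$, $d\ge4+4/\nu$ and $N\ge4\cdot10^{1/\nu}$. There is a convex function with bounded sublevel sets, satisfying (1) with $\theta^1=0$, on which every step-size rule with growth factor $\Gamma$ has $\mathbb P(\tau_\varepsilon>T)\ge0.9$ whenever*
$$T\le c\,N\max\left\{d,\ \frac{d^{(1+\nu)/(2\nu)}}{\Gamma\,(\log(dN))^{1/(2\nu)}}\right\}.$$

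**Remark 1.** Take $\nu=1$, $H=L$, $d\ge8$ and $T\ge Cd$. Theorem 1 gives an $L$-smooth function on which every rule has
$$\mathbb E\Big[\min_{t\le T}\|\nabla f(\theta^t)\|\Big]\ge c\sqrt{L\Delta d/T}.$$
Hence Theorems 1 and 2 of the MSS paper, with $\alpha_0=\sqrt{\Delta/L}$, are optimal for MSS up to an absolute constant.

### 2.2 Convergence analysis for MSS algorithm with ruler step sizes

In this subsection we show that both terms in Theorem 1 are attained, the second up to its logarithm. Assume (1) and $d\ge2$. Let $a\in(0,1/25]$ be a constant depending only on $\nu$, fixed in (2) below. Put $D=d^{(1-\nu)/2}$, and let $J$ be the largest integer with $2^J\le\min\{\Gamma^\nu,D\}$. For $0\le j\le J$, define
$$\eta_j=\frac{a\varepsilon\,2^{J-j}}{D}\le a\varepsilon2^{-j},\qquad \sigma_j=\frac1d\Big(\frac{\eta_j}{H}\Big)^{1/\nu}.$$

> **Algorithm 2** MSS with ruler step sizes
> 1: **Input:** initial point $\theta^1$, scales $\sigma_0>\dots>\sigma_J$
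> 2: **for** epochs $n=1,2,\dots$ **do**
> 3: &emsp; Let $\ell_n$ be the largest $j\le J$ such that $2^j$ divides $n$
> 4: &emsp; Perform one MSS iteration with each of $\sigma_0,\sigma_1,\dots,\sigma_{\ell_n}$, in this order
> 5: **end for**

The growth factor is $\sigma_0/\sigma_J=2^{J/\nu}\le\Gamma$. The first $n$ epochs contain at most $2n$ iterations, and the schedule repeats every $2^J$ epochs.

**Blocked points.** Let $P_\sigma\psi(x)=\mathbb E[\psi(x+\sigma Z)]$, and define the set of points blocked at scale $j$ by
$$A_j:=\{x:\ P_{\sigma_j}f(x)-f(x)>\varepsilon\sigma_j/4\}.$$

**Lemma 3.** *The set $A_J$ is empty. If $x\notin A_j$ and $\|\nabla f(x)\|>\varepsilon$, then*
$$\mathbb P\big(f(x+\sigma_jZ)\le f(x)-\varepsilon\sigma_j/2\big)\ge1/8.$$

The next lemma shows that the blocked sets are thin, with no dependence on $d$. Any density supported on $A_{j-1}$ is spread out considerably by a Gaussian step of size $\sigma_j$ or more.

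**Lemma 4.** *There is $c_0>0$, depending only on $\nu$ and not on $a$, with the following property. For $1\le j\le J$, $0\le i\le j$ and $\psi\in L^2(\mathbb R^d)$,*
$$\|P_{\sigma_i}(\mathbf 1_{A_{j-1}}\psi)\|_{L^2}\le2\exp(-c_04^j/a^2)\,\|\psi\|_{L^2}.$$

**Charges.** Put $\lambda=400$ and fix $a$ small enough that
$$\sum_{j\ge1}2\exp\big(\lambda2^j-c_04^j/a^2\big)\le1. \tag{2}$$
Let $j(x)=\min\{j:x\notin A_j\}$. An accepted step from $x$ with size $\sigma_i$ earns the *charge* $\lambda2^{j(x)}$ if $j(x)\ge\max\{i,1\}$. All other steps earn nothing. Let $W_T$ be the total charge of the first $T$ iterations.

An MSS iteration can increase the $L^2$ norm of a density by at most a constant factor, while charged steps reduce it by a much larger factor. Since the iterates cannot spread arbitrarily far, the total charge is limited.

**Lemma 5.** *For all $T\ge1$, we have $\mathbb E[W_T]\le T\log3+Cd\log(dT)$.*

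A blocked point $x$ waits at most $2^{j(x)}$ epochs for a usable scale. Its charge is $\lambda$ times this waiting time, so Lemma 5 bounds the time lost at blocked points.

**Theorem 2.** *Let $\nu\in(0,1]$, $d\ge2$, $N\ge1$ and $\Gamma\in[1,\infty]$. For every $f$ and $\theta^1$ satisfying (1), Algorithm 2 has*
$$\mathbb E[\tau_\varepsilon]\le C\,N\max\Big\{d,\ \frac{d^{(1+\nu)/(2\nu)}}{\Gamma}\Big\}+Cd\log d.$$

**Remark 2.** Suppose that the hypotheses of Theorem 1 hold and $N\ge\log d$. The best worst-case expected hitting time over all step-size rules is then $\Theta(dN)$. Knowing $f$ saves only a constant factor over Algorithm 2. For each $\Gamma$, the two theorems match up to the factor $(\log(dN))^{1/(2\nu)}$. In particular, up to this factor, linear dependence on $d$ requires the steps to increase by $d^{(1-\nu)/(2\nu)}$. The second term of Theorem 1 uses a starting point on the axis of the ridge, and we do not claim it for randomly perturbed starting points.

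### 2.3 Lower bound for MSS algorithm in the non-smooth setting

We finally consider $\nu=0$. A point $x$ is *$(\delta,\varepsilon)$-Goldstein stationary* if the convex hull of the subgradients at points within distance $\delta$ of $x$ contains a vector of norm at most $\varepsilon$.

**Theorem 3.** *Let $d\ge2$, $0<\varepsilon\le L/80$ and $0<\delta<\Delta/(8\varepsilon)$. Consider the convex $L$-Lipschitz function*
$$f(x)=2\varepsilon\Big|x_1-\frac{\Delta}{4\varepsilon}\Big|+\frac L2\|y\|,$$
*and any starting point with $\|\theta^1\|\le\Delta/(200L)$, so that $f(\theta^1)-\min f\le\Delta$. There is an absolute constant $c>0$ such that, for every step-size rule and every*
$$T\le c\exp\big(c\min\{L^2/\varepsilon^2,\ d\}\big),$$
*the following holds with probability at least $0.9$. None of $\theta^1,\dots,\theta^T$ is $(\delta,\varepsilon)$-Goldstein stationary, and each satisfies $f(\theta^t)-\min f\ge\Delta/4$.*

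The proof, in Appendix B, applies Lemma 1 to the short steps and shows that all other steps are accepted with exponentially small probability.

## REFERENCES

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. Preprint, 2023.

Anonymous. Derivative-free optimization via monotonic stochastic search. Manuscript under double-blind review, n.d.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4):2726–2749, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM Journal on Computing*, 27(4), 1998.

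T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, 28(1), 2020.

J. Jägersküpper. Lower bounds for randomized direct search with isotropic sampling. *Operations Research Letters*, 36(3), 2008.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4), 1993.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

A. I. Oyman, H.-G. Beyer, and H.-P. Schwefel. Where elitists start limping: Evolution strategies at ridge functions. In *Parallel Problem Solving from Nature V*, 1998.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

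I. Shibaev, P. Dvurechensky, and A. Gasnikov. Zeroth-order methods for noisy Hölder-gradient functions. *Optimization Letters*, 16, 2022.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

M. Yashtini. On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optimization Letters*, 10, 2016.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A APPENDIX

### A.1 Lower bounds for MSS algorithm

Consider one step on $\varphi$ from $x=(x_1,y)$ in the direction $Z=(Z_1,Z')$. Set
$$R=\|y\|,\qquad \rho=\|y+\alpha Z'\|,\qquad u=\frac{h(\rho)-h(R)}{\alpha}.$$
Up to a null event, the step is accepted exactly when $Z_1\ge u$, and $V$ then changes by $\alpha(Z_1+u)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Since $Z_1$ is independent of $u$,
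$$\mathbb E[V(x^+)]-V(x)=\alpha\,\mathbb E[w(u)],\qquad w(u):=\phi(u)+u\bar\Phi(u). \tag{3}$$
We have $u\bar\Phi(u)\le\phi(u)$ for $u\ge0$ and $\bar\Phi(u)\ge1/2$ for $u\le0$. Therefore
$$w(u)\le e^{-u_+^2/2}\ \text{ for all }u,\qquad w(u)\le\frac{1+u}2\ \text{ for }u\le0. \tag{4}$$
For $r>0$, a Gaussian integral gives
$$\mathbb E\exp\Big(-\frac{r\rho^2}{2\alpha^2}\Big)=(1+r)^{-(d-1)/2}\exp\Big(-\frac{rR^2}{2\alpha^2(1+r)}\Big).$$
By Markov's inequality, for every $B\ge0$,
$$\mathbb P(\rho^2-R^2\le B\alpha^2)\le(1+r)^{-(d-1)/2}\exp\Big(\frac{r^2R^2}{2\alpha^2}+\frac{rB}2\Big). \tag{5}$$

**Proof of Lemma 1.** The density $p$ of $\rho$ is proportional to
$$\rho^{d-2}\int_{\mathbb S^{d-2}}\exp\big(-\|\rho v-y\|^2/(2\alpha^2)\big)\,dv.$$
Differentiating and using $\langle v,y\rangle\le R$, we obtain
$$(\log p)'(\rho)\le\frac{d-2}\rho+\frac{R-\rho}{\alpha^2}.$$
Write $\rho=R+\alpha z/G$, and let $q$ be the density of $z$. For $z\ge-12$ we have $\rho\ge R/2$, and hence
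$$(\log q)'(z)\le\frac{2d\alpha}{RG}+\frac{12}{G^2}\le\frac1{20}. \tag{6}$$
Convexity of $h$ gives $u\ge z$. Since $h'\ge G/2$ on $[R/2,R]$, we also have $u\le z/2$ for $z\in[-12,0]$. We split $\mathbb E[w(u)]$ into three parts and use (4) and (6).

- If $z<-12$, then $u\le-1$ because $u$ increases with $z$. This part is non-positive.
- If $-12\le z\le-2$, then $w(u)\le(z+2)/4\le0$ and $q(z)\ge e^{-1/2}q(-2)$. This part is at most $-12.5\,e^{-1/2}q(-2)\le-7q(-2)$.
- The part $z>-2$ is at most
$$q(-2)\int_{-2}^\infty e^{-z_+^2/2+(z+2)/20}\,dz\le q(-2)\,e^{1/10}\big(2+\sqrt{2\pi}\,e^{1/800}\big)\le5q(-2).$$

Thus $\mathbb E[w(u)]\le0$, and (3) gives the result. $\square$

**Proof of Lemma 2.** Put $\kappa=\alpha d$. If $\kappa\le1$, then (3) and (4) bound the drift by $\alpha\le1/d$. If $R^\nu\ge20$ and $\kappa\le R^{1+\nu}/100$, then Lemma 1 applies. In every remaining case,
$$\kappa>1\qquad\text{and}\qquad R^{1+\nu}\le C\kappa.$$
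Let $b=\kappa^{\nu/(1+\nu)}\ge1$. Then $R\le C\kappa/b$, that is, $R/\alpha\le Cd/b$.

Suppose that $u\le\sqrt b$. Then
$$\rho^{1+\nu}\le R^{1+\nu}+2\alpha\sqrt b\le C\kappa\sqrt b.$$
Apply the mean value theorem to $z\mapsto z^{2/(1+\nu)}$, and use $\kappa^{(1-\nu)/(1+\nu)}=\kappa/b^2$. This gives
$$\rho^2-R^2\le C\alpha\sqrt b\,\big(\kappa\sqrt b\big)^{\frac{1-\nu}{1+\nu}}\le\frac{C\alpha\kappa}{b}=\frac{Cd}{b}\,\alpha^2.$$
We now use (5) with $r=b/d$ and $B=Cd/b$. The exponential factor is bounded by a constant, so
$$\mathbb P(u\le\sqrt b)\le C(1+b/d)^{-d/4}.$$
Let $k=(1+\nu)/\nu$, so that $b^k=\kappa$ and $d\ge4k$. Since $(1+b/d)^d$ increases with $d$,
$$(1+b/d)^{d/4}\ge\big(1+b/(4k)\big)^k\ge c\kappa.$$
By (4), $\mathbb E[w(u)]\le C/\kappa+e^{-b/2}\le C/\kappa$. The drift is therefore at most $C\alpha/\kappa=C/d$. $\square$

**Proof of Theorem 1.** *The function.* Take $M=1$ and $X=N/(2\cdot10^{1/\nu})-1$, so that $X\ge cN$. Define
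$$\varphi_X(x)=\varphi(x)+\frac{(x_1-X)_+^{1+\nu}}{1+\nu}.$$
This function is convex and has bounded sublevel sets. Moreover, $\varphi_X(0)=0$, $\inf\varphi_X\ge-X-1$, and $\|\nabla\varphi_X\|\ge1$ on $\{x_1\le X\}$.

The map $y\mapsto\|y\|^{\nu-1}y$ is $\nu$-Hölder with constant $4$. To see this, let $\|y\|\ge\|y'\|$. If $\|y-y'\|\ge\|y\|/2$, the increment is at most $2\|y\|^\nu\le4\|y-y'\|^\nu$. Otherwise the segment $[y,y']$ stays at distance at least $\|y-y'\|$ from the origin, and the derivative along it has norm at most $\|y-y'\|^{\nu-1}$. It follows that $\nabla\varphi_X$ is $\nu$-Hölder with constant $5$.

Set $\ell=(10\varepsilon/H)^{1/\nu}$ and $f(x)=2\varepsilon\ell\,\varphi_X(x/\ell)$. Then $f$ satisfies (1), because $2\varepsilon\ell(X+1)=\Delta$, and $\|\nabla f\|\ge2\varepsilon$ on $\{x_1\le\ell X\}$. Rescaling preserves growth factors. It therefore suffices to bound the probability that MSS on $\varphi_X$ leaves $\{x_1\le X\}$ within $T$ iterations.

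*Removing the truncation.* Run MSS on $\varphi$ with the same steps and directions, and freeze this run when it first leaves $\{x_1\le X\}$. Until then the two runs agree, because $\varphi_X\ge\varphi$ with equality on the half-space. We may therefore work with the frozen run. Let $E$ be the event that it exits within $T$ iterations.

*The first bound.* Monotonicity gives $\varphi(\theta^t)\le0$, so $V(\theta^t)\ge\theta^t_1\ge0$. Lemma 2 and Markov's inequality give
$$\mathbb P(E)\le\frac{\mathbb E[V(\theta^{T+1})]}X\le\frac{CT}{dX}.$$
This is at most $0.1$ when $T\le cdN$.

*The second bound.* Let $\Gamma<\infty$ and $\Lambda=\log(dN)$. If $d<10\Lambda/\nu$, then $d^{(1+\nu)/(2\nu)}\Lambda^{-1/(2\nu)}\le C\sqrt d$, and the first bound suffices. Assume therefore that $d\ge10\Lambda/\nu$. Taking $c\le1$, every $T$ in the stated range satisfies $T\le(dN)^{1/\nu}=e^{\Lambda/\nu}$.

By (5) with $R=0$ and $r=1$, we have $\mathbb P(\|Z'\|^2\le d/4)\le2e^{-d/5}$. Write $s_t=(s_{t,1},s_t')$. A union bound shows that
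$$\|s_t'\|^2\ge d/4\quad\text{and}\quad s_{t,1}\le2\sqrt{\Lambda/\nu}\qquad\text{for all }t\le T, \tag{7}$$
except on an event of probability at most $3e^{-\Lambda/\nu}\le3/(dN)\le0.01$.

A step accepted at the origin satisfies $s_{t,1}\ge\alpha_t^\nu\|s_t'\|^{1+\nu}/2$. Under (7), the first accepted step therefore has size at most
$$\alpha_*=C\Lambda^{1/(2\nu)}d^{-(1+\nu)/(2\nu)}.$$
All later steps have size at most $\Gamma\alpha_*$. An exit then requires $\Gamma\alpha_*\sum_{t\le T}|s_{t,1}|>X$. Consequently,
$$\mathbb P(E)\le0.01+\Gamma\alpha_*T/X,$$
which is at most $0.1$ when $T\le cN/(\Gamma\alpha_*)$. $\square$

### A.2 Convergence analysis for MSS algorithm with ruler step sizes

We use two standard Gaussian inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.6). For continuously differentiable $\psi$,
$$\operatorname{Var}\psi(Z)\le\mathbb E\|\nabla\psi(Z)\|^2.$$
For $K$-Lipschitz $\psi$ and $r>0$,
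$$\mathbb P\big(\psi(Z)\le\mathbb E\psi(Z)-r\big)\le e^{-r^2/(2K^2)}.$$
Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Recall that $\eta_j=H(\sigma_jd)^\nu$.

**Proof of Lemma 3.** Write $\sigma=\sigma_j$ and
$$\mathcal R(Z)=f(x+\sigma Z)-f(x)-\sigma\langle\nabla f(x),Z\rangle.$$
By (1),
$$P_\sigma f(x)-f(x)=\mathbb E[\mathcal R(Z)]\le H\sigma^{1+\nu}d^{(1+\nu)/2}=\sigma\eta_jD.$$
For $j=J$ the right side equals $a\varepsilon\sigma$, so $A_J$ is empty.

Now let $x\notin A_j$. Then $\mathbb E[\mathcal R(Z)]\le\varepsilon\sigma/4$, and
$$\operatorname{Var}\mathcal R(Z)\le\sigma^2H^2(\sigma\sqrt d)^{2\nu}\le\sigma^2\eta_j^2\le a^2\varepsilon^2\sigma^2.$$
Chebyshev's inequality gives $\mathbb P(\mathcal R(Z)>\varepsilon\sigma/2)\le16a^2\le0.03$. If $\|\nabla f(x)\|>\varepsilon$, then $\langle\nabla f(x),Z\rangle\le-\varepsilon$ with probability at least $\bar\Phi(1)>0.158$. With probability at least $1/8$, the linear term is therefore at most $-\varepsilon\sigma$ and the remainder is at most $\varepsilon\sigma/2$. $\square$

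**Proof of Lemma 4.** Write $\sigma=\sigma_{j-1}$, $\eta=\eta_{j-1}$ and $A=A_{j-1}$.

*Splitting $f$.* Put $\varsigma=\sigma\sqrt d$, $F=P_\varsigma f$ and $g=f-F$. By (1),
$$\|\nabla g\|\le H\,\mathbb E\|\varsigma Z\|^\nu\le H(\sigma d)^\nu=\eta.$$
Gaussian integration by parts gives
$$|\operatorname{tr}\nabla^2F(x)|=\frac1\varsigma\big|\mathbb E\langle\nabla f(x+\varsigma Z)-\nabla f(x),Z\rangle\big|\le H\varsigma^{\nu-1}d^{(1+\nu)/2}=\frac\eta\sigma.$$
By the heat equation,
$$P_\sigma F-F=\frac12\int_0^{\sigma^2}P_{\sqrt r}\big(\operatorname{tr}\nabla^2F\big)\,dr\le\frac{\eta\sigma}2\le\frac{\varepsilon\sigma}8.$$
Hence $P_\sigma g-g\ge\varepsilon\sigma/8$ on $A$. The map $z\mapsto g(x+\sigma z)$ is $\sigma\eta$-Lipschitz, so
$$\mathbb P\big(g(x+\sigma Z)\le g(x)\big)\le p:=\exp\Big(-\frac{\varepsilon^2}{128\eta^2}\Big)\qquad\text{for }x\in A. \tag{8}$$

*A quadratic form bound.* Consider the kernel
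$$Q(x,x')=\mathbf 1_A(x)\,\phi_\sigma(x-x')\,\mathbf 1_{\{g(x')\le g(x)\}}.$$
Its integral in $x'$ is at most $p$ by (8), and its integral in $x$ is at most $1$. Let $\psi$ vanish outside $A$, with $\|\psi\|_{L^2}=1$. Every pair of points satisfies $g(x')\le g(x)$ or $g(x)\le g(x')$. Symmetry of $\phi_\sigma$ and the Cauchy–Schwarz inequality therefore give
$$\langle\psi,P_\sigma\psi\rangle\le2\iint Q(x,x')\,|\psi(x)|\,|\psi(x')|\,dx\,dx'\le2\sqrt p.$$

*Changing the scale.* Let $\beta=2\sigma_j^2/\sigma^2=2\cdot4^{-1/\nu}\le1/2$. With the unitary Fourier transform, $|\hat\psi|^2$ is a probability density. Since $\sigma_i\ge\sigma_j$, Jensen's inequality gives
$$\|P_{\sigma_i}\psi\|_{L^2}^2\le\int\big(e^{-\sigma^2\|\xi\|^2/2}\big)^\beta|\hat\psi(\xi)|^2\,d\xi\le\langle\psi,P_\sigma\psi\rangle^\beta\le(2\sqrt p)^\beta.$$
Thus $\|P_{\sigma_i}\psi\|_{L^2}\le2p^{\beta/4}$. Finally, $\varepsilon^2/\eta^2\ge4^{j-1}/a^2$, so the lemma holds with $c_0=\beta/2048$. $\square$

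**Proof of Lemma 5.** We bound an exponential moment through the $L^2$ norm of a weighted transition operator, as in Chernoff bounds for Markov chains (Gillman, 1998). Put $W_0=0$ and consider the measure
$$B\mapsto\mathbb E\Big[e^{W_t}\,\mathbf 1\{\theta^{t+1}\in B\text{ and one of the first }t\text{ steps was accepted}\}\Big].$$
We show by induction that it has a density $m_t\in L^2$, starting from $m_0=0$.

Suppose that iteration $t+1$ uses $\sigma_i$. Let $\omega_i(x)$ be the charge for accepting this step from $x$. The new measure has three parts: rejected steps, accepted steps after an earlier acceptance, and first acceptances. Dropping the acceptance and rejection indicators only increases each part. Hence the new measure has a density, and
$$0\le m_{t+1}\le m_t+P_{\sigma_i}(e^{\omega_i}m_t)+e^{\lambda2^J}\phi_{\sigma_i}(\cdot-\theta^1).$$
If $j(x)=j\ge1$, then $x\in A_{j-1}$. Therefore
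$$e^{\omega_i}\le1+\sum_{j=\max\{i,1\}}^Je^{\lambda2^j}\mathbf 1_{A_{j-1}}.$$
The operator $P_{\sigma_i}$ is a contraction on $L^2$, so Lemma 4 and (2) give $\|P_{\sigma_i}(e^{\omega_i}m_t)\|_{L^2}\le2\|m_t\|_{L^2}$. Also $\|\phi_\sigma\|_{L^2}=(4\pi\sigma^2)^{-d/4}$. Iterating, we obtain
$$\|m_T\|_{L^2}\le3^Te^{\lambda2^J}(4\pi\sigma_J^2)^{-d/4}.$$

Let $S=T\sigma_0$ and $\chi(x)=\exp(-\|x-\theta^1\|^2/(2S^2))$, so that $\|\chi\|_{L^2}=(\pi S^2)^{d/4}$. Paths with no accepted step have zero charge. Hence
$$\mathbb E\big[e^{W_T}\chi(\theta^{T+1})\big]\le1+\|m_T\|_{L^2}\|\chi\|_{L^2}\le2\cdot3^Te^{\lambda2^J}\Big(\frac{T\sigma_0}{\sigma_J}\Big)^{d/2}.$$
Since $\|\theta^{T+1}-\theta^1\|\le\sigma_0\sum_{t\le T}\|s_t\|$, we have $\mathbb E\|\theta^{T+1}-\theta^1\|^2\le S^2d$. Jensen's inequality now gives
$$\mathbb E[W_T]\le\frac d2+\log2+T\log3+\lambda2^J+\frac d2\log\frac{T\sigma_0}{\sigma_J}.$$
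The bounds $2^J\le\sqrt d$ and $\sigma_0/\sigma_J\le d^{1/(2\nu)}$ complete the proof. $\square$

**Proof of Theorem 2.** Let $\mathcal Q=N\max\{d,\ d^{(1+\nu)/(2\nu)}/\Gamma\}$. By the choice of $J$,
$$\frac\Delta{\varepsilon\sigma_0}=a^{-1/\nu}\,2^{-J/\nu}\,Nd^{(1+\nu)/(2\nu)}\le C\mathcal Q. \tag{9}$$

*Rounds.* Partition the epochs into consecutive rounds. A round that begins at a point $x$ has *level* $j=j(x)$, and it ends with its first epoch that uses $\sigma_j$. It therefore contains at most $2^j$ epochs. Let $t^*$ be the iteration of the round that uses $\sigma_j$. This index is known when the round begins, and all earlier iterations of the round use scales $\sigma_i$ with $i<j$.

Fix a positive multiple $n$ of $2^J$. Call a round *active* if it begins within the first $n$ epochs at a point $x$ with $\|\nabla f(x)\|>\varepsilon$. All active rounds end within $2n$ epochs, and hence within $4n$ iterations. Given the history at the beginning of an active round, Lemma 3 shows that
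$$f(x+\sigma_js_{t^*})\le f(x)-\varepsilon\sigma_j/2 \tag{10}$$
holds with probability at least $1/8$.

If $j=0$, then $t^*$ is the first iteration of the round, and (10) decreases $f$ by at least $\varepsilon\sigma_0/2$. The total decrease is at most $\Delta$. The expected number of active rounds of level $0$ is therefore at most $16\Delta/(\varepsilon\sigma_0)$.

If $j\ge1$, then (10) forces the algorithm to leave $x$ at or before $t^*$. It does so with a scale $\sigma_i$, $i\le j$, and earns the charge $\lambda2^j$. The expected charge of the round is thus at least $\lambda/8$ times its number of epochs. Summing over rounds, the expected number of epochs in active rounds of positive level is at most $(8/\lambda)\mathbb E[W_{4n}]$.

*Conclusion.* Let $B_n$ be the event that each of the first $n$ epochs begins at a point with gradient norm greater than $\varepsilon$. On $B_n$, the active rounds cover these $n$ epochs. By (9) and Lemma 5,
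$$n\,\mathbb P(B_n)\le\frac{16\Delta}{\varepsilon\sigma_0}+\frac8\lambda\mathbb E[W_{4n}]\le C\mathcal Q+\frac n{10}+Cd\log(dn).$$
Let $n$ be the least multiple of $2^J$ exceeding $C'(\mathcal Q+d\log d)$. We have $\log(dn)=2\log d+\log(n/d)$ and $n/d\ge C'$. A sufficiently large $C'=C'(\nu)$ therefore gives $\mathbb P(B_n)\le1/2$.

After $n$ epochs the schedule repeats, and (1) still holds at the current point by monotonicity. Applying the same bound to successive blocks of $n$ epochs gives $\mathbb P(\tau_\varepsilon>2nk)\le2^{-k}$ for all integers $k\ge0$. Hence $\mathbb E[\tau_\varepsilon]\le4n$. $\square$

## B LOWER BOUND FOR MSS ALGORITHM IN THE NON-SMOOTH SETTING

**Proof of Theorem 3.** Take $\nu=0$, $M=L/(4\varepsilon)\ge20$ and $X=\Delta/(4\varepsilon)$. Then $f\ge2\varepsilon(X+\varphi)$, with equality on $\{x_1\le X\}$, and $\min f=0$. If $x_1\le X/2$, then $f(x)\ge\Delta/4$. Moreover, every subgradient within distance $\delta<X/2$ of such a point has first coordinate $-2\varepsilon$, so the point is not $(\delta,\varepsilon)$-Goldstein stationary. As in the proof of Theorem 1, it suffices to bound the probability that MSS on $\varphi$ leaves $\{x_1\le X/2\}$.

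Call a step *short* if $\alpha\le RM/(100d)$, and *long* otherwise.

*Long steps.* Let $K=\min\{M,\sqrt d\}/100$. A long step has $R/\alpha\le d/K$. Acceptance requires $Z_1\ge M(\rho-R)/\alpha$, so either $Z_1\ge M$ or $\rho\le R+\alpha$. In the second case,
$$\rho^2-R^2\le(2R/\alpha+1)\alpha^2\le(3d/K)\alpha^2.$$
Apply (5) with $r=K^2/(8d)\le1$, using $\log(1+r)\ge r/2$ and $(d-1)/2\ge d/4$. The conditional probability of accepting a long step is at most
$$e^{-M^2/2}+\exp\Big(-\frac{K^2}{64}+\frac{K^2}{128}+\frac{3K}{16}\Big)\le Ce^{-c\min\{M^2,d\}}.$$
For $T$ in the stated range, with a sufficiently small absolute constant, the probability of accepting any long step in the first $T$ iterations is at most $0.05$.

*Short steps.* Freeze the run when it leaves the half-space, or just before its first accepted long step, whichever comes first. For this run, put
$$U_t=V(\theta^t)+\varphi(\theta^1).$$
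Monotonicity gives $U_t\ge V(\theta^t)+\varphi(\theta^t)\ge0$. Long steps do not change $U_t$, and Lemma 1 applies to short steps. Thus $(U_t)$ is a non-negative supermartingale.

Its initial value satisfies $U_1\le2M\|\theta^1\|\le X/100$. At an exit, $U_t\ge X/2-\|\theta^1\|\ge X/4$. By Markov's inequality, the frozen run exits within $T$ iterations with probability at most $0.04$.

Adding the two probabilities, the original run stays in $\{x_1\le X/2\}$ for $T$ iterations with probability at least $0.9$. $\square$
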